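# Tight Size Bounds for the Bucket Formulation of the Area Restriction Model in Planar and Raster Forests

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bucket Formulation of the area restriction model (ARM) becomes practical only after most of its stand-to-bucket variables are deleted. We determine how many must stay, allowing any number of buckets and any deletion rule that preserves every harvest satisfying the clear-cut limit. If the adjacency graph is planar and feasible clusters have at most $k$ stands, then $O(k^2\log k)$ variables per stand and period suffice, and they can be selected in polynomial time. Some planar forests with equal stand areas need $\Omega(k^2\log k)$. On a raster of unit squares with clear-cut limit $k$ and both sides at least $k$, the answer is $\Theta(k)$. These bounds concern size and not the strength of the linear programming relaxation.

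**Key Words:** ARM, bucket formulation, pre-processing, planar graphs, lower bounds.

## 1. Introduction

Harvest plans must often keep every contiguous clear-cut below a prescribed area. When stands are small relative to this limit, the planner has to decide how to group them as well as when to cut them. The resulting problem is the area restriction model (Murray 1999).

The first exact approaches listed groups of stands explicitly. The Path Formulation (McDill et al. 2002) has a constraint for each minimally infeasible cluster, and the Cluster Packing Formulation (Goycoolea et al. 2005) has a variable for each feasible one. Both can grow exponentially with the limit. Constantino et al. (2008) avoided this by assigning stands to buckets of bounded area. Their Bucket Formulation has quadratically many assignment variables, most of which are removed by pre-processing. Martins et al. (2012) later showed that its relaxation is dominated by that of the cluster model, so its main attraction is its size.

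Goycoolea et al. (2009), comparing the three approaches, obtained a Bucket model for the El Dorado forest that differed greatly from the one solved by its proposers. They traced the difference to the numbering of the stands and suggested looking for other pre-processing schemes. This raises the question of how small any such scheme can make the model.

For numberings, graph theory gives a partial answer. The variables that survive correspond to weakly reachable pairs, in the sense of Kierstead and Yang (2003). A theorem of van den Heuvel et al. (2017) then yields a numbering with $O(k^3)$ variables per stand in a planar forest whose feasible clusters have at most $k$ stands. This is the best published bound in terms of $k$ that we know. Joret and Micek (2022), building on Grohe et al. (2018), give planar graphs in which every numbering leaves some stand with $\Omega(k^2\log k)$ variables. Their result concerns only numberings and only the worst stand.

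We consider all ways of choosing the buckets, and count the variables of the whole model. For planar forests we lower the upper bound to $O(k^2\log k)$ per stand and prove that no choice of buckets improves on this in the worst case. We also find the exact order of growth for trees, outerplanar graphs and rasters.

Section 2 defines the formulation for arbitrary buckets. Section 3 describes the construction and Section 4 the lower bounds. Section 5 discusses what remains open. The theorems are stated formally and proved in the appendices.

## 2. The Area Restriction Model (ARM)

A forest has $S$ stands, an adjacency graph $G$ with edge set $E$, and a clear-cut limit $A$. Stand $s$ has area $0<a_s\le A$ and yields revenue $p_{s,t}$ if cut in period $t\in\{1,\dots,T\}$. We use the following terms:

- A *cluster* is a connected set of stands. It is *feasible* if its area is at most $A$.
- A *harvest* is a set of stands whose connected components are all feasible.
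- The integer $k\ge 2$ is an upper bound on the number of stands in a feasible cluster.
- A *unit forest* has $a_s=1$ for all $s$, and $A=k$.

If stands are adjacent when they share a stretch of border, $G$ is planar. Logarithms are in base 2.

### 2.1 The Bucket Formulation with arbitrary buckets

A *bucket system* is a list $B_1,\dots,B_M$ of sets of stands, with repetitions allowed. For $s\in B_i$, the binary variable $y_s^{it}$ indicates that $s$ is cut in period $t$ and placed in bucket $i$. The formulation is:

$$\max \sum_{t}\sum_{i}\sum_{s\in B_i}p_{s,t}\,y_s^{it} \qquad (1)$$

Subject to

$$\sum_t\sum_{i:\,s\in B_i}y_s^{it}\le 1\qquad \forall s\qquad (2)$$

$$\sum_i w_e^{it}\le 1\qquad \forall e\in E,\ \forall t\qquad (3)$$

$$y_s^{it}\le w_e^{it}\qquad \forall i,\ \forall t,\ \forall s\in B_i,\ \forall e\ni s\qquad (4)$$

$$\sum_{s\in B_i}a_s\,y_s^{it}\le A\qquad \forall i,\ \forall t\qquad (5)$$

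$$y_s^{it}\in\{0,1\},\quad w_e^{it}\ge 0\qquad (6)$$

Constraints (2) allow each stand to be cut once. Constraints (3) and (4) put adjacent stands cut in the same period into the same bucket, and (5) limits the area of that bucket. Hence the stands cut in each period form a harvest. Volume and ending age constraints involve only the sums $\sum_i y_s^{it}$, and we omit them.

We call the system *complete* if every harvest can be obtained. That is, the components of any harvest can be placed in buckets containing them so that no bucket receives area more than $A$. Completeness is necessary for a model that is to be correct for all revenues. If a harvest is missed, then with $T=1$, revenue 1 on its stands and revenue 0 elsewhere, the model returns the wrong optimum.

The *size* of the system is

$$\sigma=\sum_{i=1}^M|B_i|,$$

so there are $T\sigma$ assignment variables. The variable $w_e^{it}$ is needed only when both ends of $e$ lie in $B_i$, since otherwise it can be dropped or replaced by a $y$ variable. A planar graph has at most $3|B_i|$ such edges. For a complete system in a planar forest, the total number of rows and columns is therefore $\Theta(T\sigma)$.

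### 2.2 Buckets obtained from a numbering

The usual pre-processing numbers the stands and sends each cluster to the bucket of its lowest stand. In its strongest form, it keeps $s$ in $B_i$ only if some feasible cluster contains $s$ and has $i$ as its lowest stand.

Such a cluster contains a path from $s$ to $i$ with at most $k-1$ edges and no stand below $i$. This is the definition of $i$ being *weakly $(k-1)$-reachable* from $s$. Van den Heuvel et al. (2017) prove that every planar graph has an order in which at most $\binom{r+2}{2}(2r+1)$ vertices are weakly $r$-reachable from each vertex. This gives $\sigma\le\binom{k+1}{2}(2k-1)S$.

Numberings can be wasteful. Suppose that $S$ unit stands meet at one point, that touching at a point counts as adjacency, and that $A=2$. Every numbering gives $\sigma=S(S+1)/2$, although a single bucket containing all stands is complete.

## 3. Constructing smaller bucket systems

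A numbering reserves a bucket for each stand that might be the lowest in a cluster. We instead reserve only as many buckets in a region as there can be *disjoint* clusters of a given scale in it. The construction has three steps.

First, we classify clusters by the first breadth-first layer that they meet. Once the earlier layers are deleted, this layer lies on the outer face. Each stand is involved in $k$ of the resulting subproblems.

Second, within bands of each subproblem we arrange the stands on a line and give them weights averaging $O(k)$. This is done so that a cluster that spreads over a long stretch of the line must be heavy.

Third, we use intervals of the line as buckets, repeating each in proportion to the relevant weight inside it. A cluster has at most $k$ stands, so the weight of a stand is relevant for only $O(\log k)$ interval lengths.

Theorem 1 in Appendix I shows that the result is complete and that

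$$\sigma\le 128\,k^2\lceil\log 4k\rceil\,S .$$

The construction uses only $G$ and $k$, and enumerates no clusters. The same order of growth holds under point-touch adjacency, however many stands meet at a point. The layering is in the manner of Baker (1994), and the line is obtained from shortest-path separators as in Lipton and Tarjan (1979).

## 4. Limits of pre-processing

Table 1 collects the results. The raster bounds hold for every unit raster with both sides at least $k$. In the other rows, the upper bound holds for all areas, and the lower bound is attained by a unit forest.

| Adjacency graph | Lower bound | Upper bound |
|---|---|---|
| Tree | $\Omega(k)$ | $k$ |
| Raster | $\Omega(k)$ | $32k$ |
| Outerplanar | $\Omega(k\log k)$ | $O(k\log k)$ |
| Planar, degree at most 5 | $\Omega(k^{3/2}/\log k)$ | $O(k^2\log k)$ |
| Planar | $\Omega(k^2\log k)$ | $O(k^2\log k)$ |

Table 1. Worst-case value of $\sigma/S$ for a smallest complete system.

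### 4.1 Planar forests

The lower bounds test a system against random harvests at many scales. At scale $\nu$, each cluster contains a pair of stands that is hard to predict. A bucket with far fewer than $\nu$ stands is unlikely to contain any such pair. A bucket with far more can still receive only a constant number of clusters, because of (5). Each bucket therefore earns its cost at only a few scales, and the costs of the scales add up.

Theorem 2 in Appendix II applies this to a planar forest with $\Omega(k^2\log k)$ scales. The graph is built by the stacking operation of Grohe et al. (2018) and Joret and Micek (2022). Their arguments choose a stand against a given order, so they do not apply to arbitrary buckets, and we replace them by the counting argument just described. Theorem 3 shows that bounding the number of neighbors does not make the growth linear.

### 4.2 Rasters

The forests of Section 4.1 are very large. Theorem 4 in Appendix III shows that $\Omega(k)$ variables per stand are needed already on a $k\times k$ raster. Here the test harvest consists of $\Omega(k)$ parallel strips that wander at every scale. A bucket can contain one of them with constant probability only if it covers a constant fraction of the raster.

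Numbering a large raster row by row leaves on the order of $k^2$ variables per stand. Thus a factor of order $k$ can be saved, and no more.

## 5. Final Remarks

For planar forests and for rasters, we have determined up to constant factors how far deleting assignment variables can shrink the Bucket Formulation. The lower bounds cover every numbering and every other choice of buckets. They do not cover reductions that exploit particular revenues or side constraints, or formulations of a different kind.

The results are asymptotic. The constant in Theorem 1 is too large to give a saving for the cluster sizes in current data sets, and we have made no computational tests. We have also not studied the linear programming bound of the new systems, and repeated buckets introduce symmetry that may slow branch and bound.

The main question left open is the bounded-degree row of Table 1, where the exponent lies between $3/2$ and $2$.

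## Appendix I. Constructing buckets in a planar forest

A list of sets *serves* a class $\mathcal C$ if any pairwise disjoint members of $\mathcal C$ can be assigned to distinct entries of the list that contain them. A list serving all feasible clusters is a complete system. Concatenating lists that serve several classes gives a list that serves their union.

**Theorem 1.** *For a planar graph on $S$ vertices, a list of size at most $128k^2\lceil\log 4k\rceil S$ that serves all connected sets of at most $k$ vertices can be computed in time polynomial in $S$ and $k$. For outerplanar graphs, size $128k\lceil\log 4k\rceil S$ suffices. For trees, size $kS$ suffices.*

Following Chen et al. (2002), $G$ has *point-touch adjacency* if there is a planar bipartite graph between stands and "points" in which two stands have a common neighbor exactly when they are adjacent in $G$.

**Corollary.** *A forest with point-touch adjacency whose feasible clusters have at most $k$ stands has a complete system of size $O(k^2\log k)\,S$.*

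**Proof of the Corollary.** Delete points as long as this leaves $G$ unchanged. Each remaining point is then the only common neighbor of some pair of stands. Joining one such pair through each point gives a simple planar graph on the stands, so at most $3S$ points remain.

A feasible cluster becomes connected in the bipartite graph after adding at most $k-1$ neighboring points. Different components of a harvest use different points, since they are non-adjacent. Apply Theorem 1 to the bipartite graph with $2k$ in place of $k$, and remove the points from the buckets. □

The proof of the theorem needs three lemmas. In a linearly ordered set $V$, the *span* of a non-empty subset $C$ is the number of elements of $V$ from the first to the last element of $C$, inclusive.

**Lemma 1.** *Let $V$ be linearly ordered, with integer weights $\ell(v)\ge0$. The non-empty sets $C$ with $|C|\le k$ and $\operatorname{span}(C)\le\ell(C)$ are served by a list of size at most $16\lceil\log 4k\rceil\,\ell(V)$.*

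**Proof of Lemma 1.** Identify $V$ with $\{1,\dots,n\}$. For $j\ge0$, the *windows of scale $j$* are the sets $V\cap(a2^j,(a+2)2^j]$, indexed by the integers $a$. Each has at most $2^{j+1}$ elements, and each element lies in two of them. Every set of span at most $2^j$ lies in one of them.

Call $v$ *relevant at scale $j$* if $2^j/(4k)<\ell(v)\le2^j$. Let $\ell_j(W)$ be the weight of the elements of $W$ that are relevant at scale $j$. Put into the list

$$\lfloor 4\ell_j(W)/2^j\rfloor$$

copies of each window $W$ of scale $j$.

Given $C$, choose $j$ with $2^{j-1}<\ell(C)\le2^j$, and send $C$ to a window of scale $j$ that contains it. No element of $C$ weighs more than $2^j$, so its irrelevant elements together weigh at most $2^j/4$. Hence $\ell_j(C)>2^j/4$. At most $\lfloor4\ell_j(W)/2^j\rfloor$ disjoint sets can therefore be sent to $W$, and each gets its own copy.

The windows of scale $j$ contribute at most $\sum_W8\ell_j(W)=16\ell_j(V)$ to the size. Each element is relevant at no more than $\lceil\log4k\rceil$ scales, and the bound follows. □

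For a graph $H$ and $Z\subseteq V(H)$, let $H^+$ be obtained by adding a vertex $z^*$ adjacent to exactly the vertices of $Z$.

**Lemma 2.** *Let $H$ be connected and $H^+$ planar. Fix a spanning tree of $H$ rooted at $\rho\in Z$. There are a linear order on $V(H)$ and sets $Q(u)$, each the union of at most two tree paths starting at $\rho$, with the following property. If a connected set $C$ meets $Z$, and $u$ lies between the first and last elements of $C$, inclusive, then $C$ meets $Q(u)$.*

**Proof of Lemma 2.** Embed $H^+$ in the sphere. List $Z$ as $z_1=\rho,z_2,\dots,z_q$ in the cyclic order of the edges at $z^*$. Let $P_j$ be the tree path from $\rho$ to $z_j$.

For $2\le j\le q$, the path $P_j$ and the edges $z^*z_1$ and $z^*z_j$ form a cycle $\Gamma_j$. Let $D_j$ be the closed disc bounded by $\Gamma_j$ that contains the angle at $z^*$ running from $z^*z_1$ through $z^*z_2,\dots$ to $z^*z_j$.

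These discs are nested. Indeed, the part of $\Gamma_j$ not on $\Gamma_{j+1}$ is a single arc from the last common vertex of $P_j$ and $P_{j+1}$ to $z^*$. It ends with the edge $z_jz^*$, so it runs inside $D_{j+1}$. It cuts $D_{j+1}$ into two discs, one of which is $D_j$.

Let $V_j$ be the set of vertices of $H$ in $D_j$, and put $V_1=\{\rho\}$ and $V_{q+1}=V(H)$. Then $V_1\subseteq\dots\subseteq V_{q+1}$ and $z_j\in V_j$. For $1\le j\le q$ we have two further properties.

(a) A connected set with vertices both inside and outside $V_j$ meets $P_j$.

(b) If $i\ge j$ and $z_i\in V_j$, then $z_i$ lies on $P_j$.

Both are immediate for $j=1$. For $j\ge2$, (a) is the Jordan curve theorem. Property (b) holds because for $i>j$ the edge $z^*z_i$ runs outside $D_j$.

Let $\gamma(v)$ be the least $j$ with $v\in V_j$. Order the vertices by $\gamma$, breaking ties arbitrarily. Set $Q(u)=P_{\gamma(u)-1}\cup P_{\gamma(u)}$, where $P_0=P_{q+1}=\emptyset$.

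Take $C$ and $u$ as in the statement. Let $\alpha$ and $\beta$ be the least and greatest values of $\gamma$ on $C$, so that $\alpha\le\gamma(u)\le\beta$. There are three cases.

- If $\gamma(u)<\beta$, then $C$ meets $P_{\gamma(u)}$ by (a).
- If $\gamma(u)=\beta>\alpha$, then $C$ meets $P_{\gamma(u)-1}$ by (a).
- If $\alpha=\beta$, take $z_i\in C$. Then $\gamma(u)=\gamma(z_i)\le i$, so $z_i$ lies on $P_{\gamma(u)}$ by (b). □

**Lemma 3.** *If $H^+$ is planar, the connected sets of at most $k$ vertices that meet $Z$ are served by a list of size at most $128k\lceil\log4k\rceil\,|V(H)|$.*

**Proof of Lemma 3.** We treat components separately, so assume that $H$ is connected and $Z$ is non-empty. Apply Lemma 2 to a breadth-first tree rooted in $Z$.

For each integer $b\ge0$, let $U_b$ be the set of vertices whose depth lies in $[bk,(b+2)k)$. Each vertex lies in at most two of these bands. Each connected set of at most $k$ vertices lies within one of them.

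Give $U_b$ the inherited order, and for $v\in U_b$ put

$$\ell(v)=|\{u\in U_b: v\in Q(u)\}|.$$

A tree path from the root has at most $2k$ vertices in $U_b$, so $\ell(U_b)\le4k|U_b|$.

Let $C\subseteq U_b$ be connected and meet $Z$. By Lemma 2, every $u\in U_b$ counted in the span of $C$ contributes at least 1 to $\ell(C)$. Hence $\operatorname{span}(C)\le\ell(C)$. Lemma 1 gives a list of size at most $64k\lceil\log4k\rceil|U_b|$ for this band. Concatenate these lists over $b$. □

**Proof of Theorem 1.** Assume that $G$ is connected, with breadth-first layers $L_0,L_1,\dots$. Let $H_i$ be the subgraph induced by $L_i\cup\dots\cup L_{i+k-1}$, and take $Z=L_i$.

For $i\ge1$, the graph $H_i^+$ is obtained from $G$ by contracting the earlier layers to one vertex and deleting the later ones, so it is planar. The graph $H_0^+$ is planar because $L_0$ is a single vertex.

A connected set of at most $k$ vertices whose first layer is $L_i$ lies in $H_i$ and meets $Z$. Each vertex lies in at most $k$ of the graphs $H_i$. Concatenating the lists from Lemma 3 gives the first bound. All steps take polynomial time.

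If $G$ is outerplanar, apply Lemma 3 once, with $Z=V(G)$. If $G$ is a tree, root it and give each vertex a bucket consisting of itself and its descendants within distance $k-1$. Send each connected set to the bucket of its top vertex. Each vertex lies in at most $k$ buckets. □

## Appendix II. Lower bounds for planar forests

**Theorem 2.** *Let $k\ge28$ and $g=\lfloor k/7\rfloor$. There is a planar unit forest in which every complete system has*

$$\sigma\ge \frac{g^2\lfloor\log g\rfloor}{672}\,S.$$

*There is also an outerplanar unit forest in which every complete system has $\sigma\ge g\lfloor\log g\rfloor S/672$, and a tree in which every complete system has $\sigma\ge gS/672$.*

**Theorem 3.** *For $k\ge28$ there is a planar unit forest of maximum degree 5 in which every complete system has $\sigma=\Omega(k^{3/2}/\log k)\,S$.*

Both rest on the following count.

**Lemma 4.** *Consider a planar unit forest. Suppose that for each $j$ in a finite range we have a random family of $N_j$ pairwise disjoint feasible clusters, each with at least $k/14$ stands. In each cluster an ordered pair of stands, possibly equal, is marked. Suppose that any fixed ordered pair is marked in family $j$ with probability at most $\nu_j^{-2}$, where the positive numbers $\nu_j$ satisfy $\nu_j\ge2\nu_{j+1}$. Then every complete system has*

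$$\sigma\ge\frac1{336}\sum_jN_j\nu_j.$$

**Proof of Lemma 4.** Fix $j$ and an outcome of the family. The adjacency graph of its clusters is a minor of $G$, so it is planar and 6-colorable. Hence at least $N_j/6$ of the clusters are pairwise non-adjacent, and these are the components of a harvest. A bucket can receive at most 14 of them. So at least $N_j/84$ buckets contain a marked pair.

The probability that $B_i$ contains a marked pair is at most $\min\{1,|B_i|^2/\nu_j^2\}$. Taking expectations and multiplying by $\nu_j$ gives

$$\frac{N_j\nu_j}{84}\le\sum_i\min\Big\{\nu_j,\ \frac{|B_i|^2}{\nu_j}\Big\}.$$

Now sum over $j$. For a fixed $i$, the terms with $\nu_j\le|B_i|$ are dominated by a geometric series with sum $2|B_i|$, and so are the terms with $\nu_j>|B_i|$. The right-hand sides therefore add up to at most $4\sigma$. □

A *hierarchy of depth $d$ and reach $R$* is a graph with a set $Z$ of $2^d$ *terminals* and, for each level $j=0,\dots,d-1$, the following data:

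- a partition of $Z$ into $2^j$ classes of equal size;
- pairwise disjoint vertex sets $K(X)\supseteq X$, one for each class $X$, such that any two terminals of $X$ are joined in $K(X)$ by a path with at most $R$ vertices.

Given a hierarchy $H$, define its *stack* $H^{(g)}$ as follows. Start with one vertex, regarded as the terminal of generation 0. For $i=1,\dots,g$, give each terminal $v$ of generation $i-1$ a new copy of $H$, and join $v$ to all terminals of that copy. These copies form generation $i$. The terminals of $H^{(g)}$ are those of generation $g$.

**Lemma 5.** *Let $H$ be a hierarchy of depth $d\ge1$ and reach $R$, with at most $c$ vertices per terminal. Then $H^{(g)}$ is a hierarchy of depth $dg$ and reach $R+2g$, with at most $2c$ vertices per terminal. It is planar if $H^+$ is planar, and outerplanar if $H^+$ is outerplanar.*

**Proof of Lemma 5.** For $0\le i<g$ and $0\le j<d$, we define level $di+j$. Take a copy in generation $i+1$ and a class $X$ of level $j$ in it. The new class consists of the terminals of generation $g$ that belong to or descend from $X$. Its vertex set is $K(X)$ together with all copies that descend from $X$.

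This gives $2^{di+j}$ classes of equal size with disjoint vertex sets. From any terminal of the new class we can climb to $X$ in fewer than $g$ steps, which gives the reach.

The number of vertices is at most $c\sum_{i=0}^g2^{di}\le2c\,2^{dg}$. Finally, $H^{(g)}$ consists of copies of $H^+$ glued at cut vertices, which preserves planarity and outerplanarity. □

**Proof of Theorem 2.** Let $h=\lfloor\log g\rfloor$, and let $P$ be a path on $2^h$ vertices, all of them terminals. Repeated halving makes $P$ a hierarchy of depth $h$ and reach $g$.

The graph $P^+$ is a fan, which is outerplanar. So $P^{(g)}$ is an outerplanar hierarchy of depth $gh$ and reach $3g$. Adding one vertex to an outerplanar graph leaves it planar. So $(P^{(g)})^{(g)}$ is a planar hierarchy of depth $g^2h$ and reach $5g$. Also, the complete binary tree with $2^g$ leaves as terminals is a hierarchy of depth $g$ and reach $2g+1$.

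Take any of these three hierarchies, and call its depth $d$. It has reach at most $5g$ and at most 4 vertices per terminal. Attach to each terminal a *tail*, which is a path of $g$ new vertices, and regard the result as a unit forest. It has $N=g2^d$ tail stands, and $S\le(g+4)2^d\le2N$.

At level $j$, each class has $\nu_j=N/2^j$ stands on its tails. For each class $X$, mark two of these stands, independently and uniformly. Form a cluster from their tails and a path in $K(X)$ with at most $5g$ vertices joining their terminals.

These $N_j=2^j$ clusters are disjoint. Each has at least $g\ge k/14$ and at most $7g\le k$ stands. A fixed ordered pair is marked with probability at most $\nu_j^{-2}$. Lemma 4 gives $\sigma\ge dN/336\ge dS/672$. □

**Proof of Theorem 3.** Let $w\ge4$ be the largest power of 2 with $7w\le k$, and put $g=\lfloor w/(\log w+2)\rfloor$.

A *block* consists of a grid with $w$ rows and $2w$ columns, together with a complete binary tree whose leaves are the cells of the top row, in order. These $2w$ cells are the terminals of the block.

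Generation 1 is a single block. For $i<g$, join each terminal of generation $i$ to the tree root of a new block in generation $i+1$. Attach a tail of $w$ stands to each terminal of generation $g$. The graph is planar and has maximum degree 5.

Let $N$ be the number of tail stands. There are at most $N/w^2$ blocks, each with at most $3w^2$ vertices, so $S\le4N$. Let $n_i$ be the number of tail stands descending from a terminal of generation $i$.

We now define family $i$. In each block of generation $i$, choose $\beta$ uniformly from $\{0,\dots,w/2-1\}$. For $s=0,\dots,w/2-1$, take the path that starts at the terminal in column $w-s$, goes down to row $s+1$, runs right to column $w+1+\beta+s$, and returns to the top row. These paths are nested and disjoint, and each has at most $3w$ vertices.

At each end of each path, independently mark a uniformly random tail stand descending from that terminal. Add its tail and the route to it through the binary trees. This adds at most $w+g(\log w+2)\le2w$ stands per end.

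We obtain $N_i=N/(4n_i)$ disjoint clusters, each with between $w>k/14$ and $7w\le k$ stands. An ordered pair of tail stands determines $s$ and $\beta$, so it is marked with probability at most $(2/w)n_i^{-2}$. Lemma 4 with $\nu_i=n_i\sqrt{w/2}$ gives

$$\sigma\ge\frac{gN\sqrt{w/2}}{4\cdot336}=\Omega\Big(\frac{k^{3/2}}{\log k}\Big)S.\qquad\square$$

## Appendix III. Rasters

A *raster* is a rectangular array of square stands, two of which are adjacent when they share a side.

**Theorem 4.** *There is an absolute constant $c>0$ such that, in a unit raster with both sides at least $k$, the smallest complete system satisfies $ckS\le\sigma\le32kS$.*

We first construct the test harvest in a $k\times k$ square, for $k\ge18$. Let $m=4^h$ be the largest power of 4 with $18m\le k$, so that $m>k/72$. Put $q_j=4^{h-j}$.

For each non-empty binary string $\tau$ of length at most $h$, choose a digit $\xi_\tau\in\{0,1,2,3\}$ independently and uniformly. For $\alpha\in\{0,1\}^h$, write $\alpha|r$ for its prefix of length $r$, and define

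$$F_j(\alpha)=\sum_{r=1}^j\xi_{\alpha|r}\,q_r\qquad(0\le j\le h).$$

Give each $\alpha$ a *segment* of $2^h$ consecutive columns, with the segments in lexicographic order. If two consecutive strings first differ in position $r$, leave $4^{h-r+2}$ columns between their segments. There are $2^{r-1}$ such gaps, so the total width is at most $m+8m\sum_{r\ge1}2^{-r}=9m$.

Let $f(x)=4F_h(\alpha)$ for each column $x$ in segment $\alpha$. Across a gap of type $r$ this value changes by less than $4^{h-r+2}$. We can therefore extend $f$ monotonically across each gap, with integer values and $|f(x+1)-f(x)|\le1$. Extend it as a constant past the last column.

For $i=0,\dots,m-1$, *strip $i$* consists of the cells $(x,f(x)+4i)$ and $(x,f(x+1)+4i)$ over all columns $x$ of the construction. Each strip is connected, has between $m$ and $18m$ cells, and lies at heights in $[0,8m)$.

Cells of one strip in equal or consecutive columns differ in height by at most 2. Since the strips are vertical translates by multiples of 4, they are disjoint and non-adjacent. They are therefore the components of a harvest.

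**Lemma 6.** *There is an absolute constant $C$ such that any fixed set $B$ of cells contains a strip with probability at most $C|B|/m^2$.*

**Proof of Lemma 6.** We use a chaining argument. Put $\delta=|B|/m^2$. Let $b_\alpha(y)$ be the fraction of columns $x$ in segment $\alpha$ with $(x,4y)\in B$. Define

$$\varphi_j(i)=2^{-h}\sum_\alpha\frac1{q_j}\sum_{u=0}^{q_j-1}b_\alpha\big(i+F_j(\alpha)+u\big).$$

These quantities have four properties.

(a) If strip $i$ lies in $B$, then $\varphi_h(i)=1$.

(b) We have $\varphi_j(i)\le4^j\delta$, because $\sum_\alpha\sum_yb_\alpha(y)\le|B|/2^h$.

(c) We have $|\varphi_j(i)-\varphi_j(i')|\le|i-i'|/q_j$, because $0\le b_\alpha\le1$.

(d) Given the digits of the strings of length at most $j$, the quantity $\varphi_{j+1}(i)$ is an average of $2^{j+1}$ independent variables in $[0,1]$, one for each string of length $j+1$. Its conditional mean is $\varphi_j(i)$, because the new digit selects a uniformly random quarter of a window of length $q_j$.

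Hoeffding's inequality (1963) states that an average of $n$ independent variables in $[0,1]$ exceeds its mean by more than $\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$. Apply it with $\varepsilon_j=2^{-j/4}$ at each multiple of $\lceil\varepsilon_jq_{j+1}\rceil$ in $[0,m)$.

There are at most $4^{j+1}2^{j/4}+1\le5\cdot8^j$ such multiples, and every index $i$ is within $\varepsilon_jq_{j+1}$ of one of them. By (c) and (d), outside an event of probability at most

$$\pi_j=5\cdot8^j\exp(-4\cdot2^{j/2}),$$

we have

$$\varphi_{j+1}(i)\le\varphi_j(i)+3\varepsilon_j\qquad\text{for all } i.\qquad(7)$$

Fix an absolute constant $J\ge1$ such that $\sum_{r\ge J}3\varepsilon_r<1/2$, and $\sum_{r\ge j}\pi_r\le4^{-j}$ for all $j\ge J$. Put $C=2\cdot4^J$.

If $4^J\delta>1/2$, there is nothing to prove. Otherwise, let $j$ be the largest integer in $\{0,\dots,h\}$ with $4^j\delta\le1/2$. By (b), $\varphi_j(i)\le1/2$ for all $i$.

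If $j=h$, then (a) shows that $B$ contains no strip. If $j<h$, then $4^{j+1}\delta>1/2$, and so $j\ge J$. Except with probability at most $4^{-j}<8\delta\le C\delta$, inequality (7) holds at all levels from $j$ to $h-1$. In that case $\varphi_h(i)<1$ for all $i$, and $B$ contains no strip. □

**Proof of Theorem 4.** For the upper bound, use the $2k\times2k$ windows whose corner coordinates are multiples of $k$, intersected with the raster. Each feasible cluster lies in one of them, and each stand lies in four.

Given a harvest, send each component to a window containing it. The components sent to one window have total area at most $4k^2$. Pack them first-fit into bins of capacity $k$. All bins but one are more than half full, so $8k$ bins suffice. Taking $8k$ copies of each window gives a complete system with $\sigma\le32kS$.

For the lower bound, we may assume $k\ge18$, since $\sigma\ge S$ always. Fix a $k\times k$ square $W$ and draw the random strips in it. A bucket can receive at most $k/m<72$ strips, so in every outcome at least $m/72$ buckets contain a strip. Taking expectations and applying Lemma 6 to the sets $B_i\cap W$ gives

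$$\sum_i|B_i\cap W|\ge\frac{m^3}{72C}\ge\frac{k^3}{72^4C}.$$

The raster contains at least $S/(4k^2)$ disjoint squares of side $k$. Summing over them gives $\sigma\ge kS/(4\cdot72^4C)$. □
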